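Claude

*Autonomous unpublished manuscript*

Article

# Pixel Super-Resolution Phase Retrieval of Piecewise Constant Samples from Two Coded Exposures via Total Variation

**Abstract:** Total variation (TV) regularization has been observed to halve the number of exposures needed for pixel super-resolution (PSR) phase retrieval. We determine how far this reduction can go in a periodic model with critically sampled Fresnel or far-field propagation. The sensor has $d$ pixels, each summing $\sigma$ subpixel intensities. The sample has $n=\sigma d$ entries, at most $s$ jumps, and modulus between a fixed positive constant and one. Without a restriction on the jumps, at least $2\sigma$ exposures are necessary. If $d\ge Cs\log^{24}n$, then two masks with independent uniform subpixel phases suffice, with high probability, for all such samples at once. Recovery is by global minimization of the TV model over transmittances of modulus at most one. It is exact for noiseless data, and its noise gain $\sigma^{3/4}$ is optimal for these masks up to logarithms. In contrast, every single phase mask confuses two samples with $O(n^{2/3})$ jumps. The results are asymptotic and do not assert convergence of an algorithm.

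**Keywords:** phase retrieval; pixel super-resolution; total variation; coded diffraction patterns; sample complexity; lensless imaging

## 1. Introduction

A lensless on-chip microscope loses both the phase of the wavefield and the intensity variations inside each sensor pixel [1]. PSR phase retrieval restores them from a series of differently coded exposures [2]. The number of unknowns grows with the down-sampling ratio $\sigma$, so finer resolution costs acquisition time.

Image priors lower this cost. Katkovnik et al. [3] combined phase coding with sparsity. Gao, Yang and Cao [4] added complex anisotropic TV to an amplitude-based fidelity term and reported at least a twofold saving in exposures. Without binning, Hu et al. [5] recently obtained reconstructions from one coded pattern using learned priors. These savings were established numerically and experimentally.

On the theoretical side, a fixed signal can be recovered from $O(\log^4 n)$ fully resolved coded diffraction patterns [6], a bound recently reduced to $O(\log n)$ [7]. Uniqueness from one or two randomly coded patterns is known for oversampled data [8], and designed apertures have been studied in a related super-resolution model [9]. Guarantees for TV are available for linear measurements [10] and for phase retrieval with independent Gaussian measurements [11].

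These results do not say how much TV can save in PSR. A binned pixel measures a quadratic form of rank $\sigma$, and all pixels of an exposure depend on the same mask. With two masks there is almost no independence between measurements. We know of no earlier guarantee for binned coded patterns in which the number of intensities is nearly linear in the number of jumps.

In this work, we prove such a guarantee for an idealized version of the system in [4], for samples without opaque points, and for global minimizers under a passivity constraint. We also prove three lower bounds. Together they show that, over a wide range of sparsity levels, the prior reduces the required number of exposures from at least $2\sigma$ to exactly two.

## 2. Problem Formulation

### 2.1. Forward Model

Let $N$ and $r\le N/2$ be powers of two. The sample $x\in\mathbb C^n$ lives on an $N\times N$ grid, and the sensor divides a grid of the same size into $d$ squares of side $r$. Thus $n=N^2$, $\sigma=r^2$ and $n=\sigma d$. The noiseless intensities are

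$$\mathcal I_k(x)=S|HM_kx|^2,\qquad k=1,\dots,K, \tag{1}$$

where $S$ sums over each sensor pixel and $M_k=\mathrm{diag}(m_k)$ is a phase-only mask. By *random masks* we mean that all entries of all the $m_k$ are independent and uniform on the unit circle.

The propagator $H$ is either the unitary two-dimensional discrete Fourier transform (DFT) or the circular Fresnel convolution

$$H_{jl}=N^{-1}\exp(\mathrm i\pi|j-l|^2/N).$$

The latter corresponds to the critical distance, which is $N$ times the squared subpixel pitch divided by the wavelength. It equals the DFT multiplied on both sides by diagonal unitary matrices. One factor does not affect intensities and the other can be absorbed into the masks, so the proofs take $H$ to be the DFT.

Equation (1) idealizes the system of [4], which uses angular spectrum propagation, cropping and smoothed masks.

### 2.2. Regularized Inversion

Let $D$ take differences between horizontally or vertically adjacent grid points, with or without wrap-around. Fix $0<a<1$. For an integer $s\ge1$, the sample class is

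$$\mathcal X_s=\{x:\ a\le|x_j|\le1\text{ for all }j,\ \ \|Dx\|_0\le s\}.$$

The lower bound on the modulus cannot simply be dropped, because all unit point sources give the same pattern under every phase mask.

Given measured amplitudes $y_k$, consider

$$\min_{\|z\|_\infty\le1}\ F(z)+\lambda\|Dz\|_1,\qquad F(z)=\frac1{2K}\sum_{k=1}^K\big\|\sqrt{\mathcal I_k(z)}-y_k\big\|_2^2 . \tag{2}$$

The objective is that of [4]. The added constraint says that the sample does not amplify light. Constrained complex TV models are treated in [12]. We measure errors in the sample and in the data by

$$\mathrm{dist}(z,x)=\min_{|\omega|=1}\|\omega z-x\|_2,\qquad \delta(z,x)^2=\frac1K\sum_k\big\|\sqrt{\mathcal I_k(z)}-\sqrt{\mathcal I_k(x)}\big\|_2^2 .$$

Throughout, $L=\log n$. Positive constants $c$ and $C$, with or without subscripts, depend only on $a$.

## 3. Recovery Analysis

The main result is a single inequality from which exact and stable recovery both follow. All proofs are in the Supplementary Materials below.

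**Theorem 1.** *Use random masks, and suppose that*

$$2\le K\le n,\qquad d\ge C_0L^8,\qquad Kd\ge C_0\,sL^{24}. \tag{3}$$

*With probability at least $1-1/n$, every $x\in\mathcal X_s$ and every $z$ with $\|z\|_\infty\le1$ satisfy*

$$c\,\sigma^{-1/4}\,\mathrm{dist}(z,x)\le CL^2\sqrt\sigma\,\delta(z,x)+\frac{\|Dz\|_1-\|Dx\|_1}{\sqrt s}. \tag{4}$$

*On this event, the following hold for every $x\in\mathcal X_s$.*

*(i) Up to a global phase, $x$ is the only minimizer of $\|Dz\|_1$ among the vectors with $\|z\|_\infty\le1$ and the same intensities as $x$.*

*(ii) If the data satisfy $2F(x)\le\varepsilon^2$ and $\lambda>0$, then every global minimizer $\hat x$ of (2) obeys*

$$\mathrm{dist}(\hat x,x)\le C\sigma^{1/4}\Big(\frac{\varepsilon^2}{\lambda\sqrt s}+L^4\sigma\sqrt s\,\lambda\Big). \tag{5}$$

*For $\varepsilon>0$ and $\lambda=\varepsilon/(L^2\sqrt{\sigma s})$, the error is at most $CL^2\sigma^{3/4}\varepsilon$.*

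For given $s$ and $d$, the ratio $\sigma$ enters (3) only through the logarithm. Suppose, for example, that $s\le\ell N$, as for uniform regions whose boundaries have total length of order $\ell$ field widths. Then two exposures suffice for all $\sigma\le cd/(\ell^2L^{48})$. The powers of $L$ have not been optimized.

The proof combines known tools with two estimates specific to binning. As in [10], TV is handled through Haar approximation, here by adaptive dyadic partitions in the manner of [13]. An estimate of Rudelson and Vershynin [14] shows that no wave is focused onto few pixels by both masks. Lemma 1 identifies the distance between samples that binned pixels measure. Lemma 3 then shows that one exposure, if it does not focus the largest entries of the error, separates a fixed pair of samples except with probability $\exp(-cd/L^8)$. Its concentration step follows the usual treatment of suprema of quadratic forms [15].

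## 4. Lower Bounds

### 4.1. A Single Exposure

Counting equations suggests that one exposure should handle about $d$ jumps. The next theorem shows that this fails for every mask when $d\gg n^{2/3}$.

**Theorem 2.** *Let $n\ge C$ and $s\ge36n^{2/3}/(1-a)$. For every phase-only mask $M$ there are $x^+,x^-\in\mathcal X_s$ with*

$$|HMx^+|=|HMx^-|,\qquad \mathrm{dist}(x^+,x^-)\ge\tfrac12(1-a)\,n^{1/3}.$$

The two patterns agree before binning, so no choice of subpixel weights helps. The construction uses the Dirac comb familiar from discrete uncertainty principles [16]. The pair depends on the mask and on the periodic model, so it does not conflict with the experiments in [5].

By Theorems 1 and 2, the least number of phase-coded exposures that distinguishes all members of $\mathcal X_s$ up to a global phase is **exactly two** whenever

$$Cn^{2/3}\le s\le cd/L^{24}.$$

This range is nonempty for $\sigma\le cn^{1/3}/L^{24}$.

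### 4.2. Measurement Number and Noise Gain

A standard polarization argument (compare [17]) shows that the bound on $Kd$ in (3) is optimal up to the logarithmic factor.

**Theorem 3.** *Replace the $HM_k$ in (1) by arbitrary matrices, and let $s\le2n$. If the intensities distinguish all members of $\mathcal X_s$ up to a global phase, then $Kd\ge2\lfloor s/4\rfloor$. If they do so for all $x$ with $a\le|x_j|\le1$, then $K\ge2\sigma$.*

The noise gain is limited by a sign flip on half of the sample, a device used for local measurements in [18].

**Theorem 4.** *Use $K\le n$ random masks, and let $\sigma\ge CL$ and $s\ge2N$. With probability at least $0.9$, there are $x,z\in\mathcal X_s$ with*

$$\mathrm{dist}(z,x)=\sqrt{2n},\qquad \delta(z,x)\le C\sigma^{-3/4}\sqrt{n\log\sigma}.$$

Give any estimator the average of the two amplitude data sets. For one of the two samples, its error is at least $c\sigma^{3/4}/\sqrt{\log\sigma}$ times the noise level. Hence the exponent $3/4$ in Theorem 1 cannot be lowered for random masks.

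## 5. Conclusions

In the model (1), TV with a passivity constraint can reduce the number of exposures by a factor of at least $\sigma$, down to two. For $Cn^{2/3}\le s\le cd/L^{24}$, no phase mask or reconstruction method achieves uniform recovery with fewer.

Three questions remain open. We have not shown that accelerated Wirtinger flow, or any efficient method, reaches a global minimizer of (2). We have not shown that $n^{2/3}$ is the true threshold for one exposure. Finally, the logarithmic factors are too large to give predictions at laboratory image sizes, and their correct powers are unknown.

## Supplementary Materials

### S1. Notation and Standard Tools

Products of vectors are entrywise. We write $\Lambda_q=\mathrm{diag}(q)$, and $1_J$ for the indicator of $J$. An unmarked norm is the Euclidean or operator norm. The constant $C_0$ is chosen last, so in S2–S6 both $n$ and $d/L^8$ may be assumed large.

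For a vector $m$ of independent uniform phases, we use four facts.

**(T1)** A $1$-Lipschitz function $f$ satisfies $\mathbb P(f\ge\mathbb Ef+t)\le e^{-ct^2}$. This is Gaussian concentration, since $m$ is a $C$-Lipschitz image of a standard Gaussian vector. Applying it to a distance function and its negative shows that two sets at distance at least $t$ have probabilities whose product is at most $e^{-ct^2}$.

**(T2)** For Hermitian $G$, the bound $|m^{\mathsf H}Gm-\mathrm{tr}\,G|\le C(\sqrt t\,\|G\|_F+t\|G\|)$ holds with probability at least $1-2e^{-t}$. This is the Hanson–Wright inequality for vectors satisfying (T1) [15].

**(T3)** If $p=p_0+2\mathrm{Re}\sum_jb_jm_j+2\mathrm{Re}\sum_{j<l}b_{jl}\bar m_jm_l$ with $p_0$ real, then $\mathbb E|p|\ge(\mathbb Ep^2)^{1/2}/18$.

To see this, multiply the $m_j$ by independent signs $\eta_j$. For every $m$ we have $\mathbb E_\eta p^2\le2\mathbb Ep^2$. Bonami's inequality $\mathbb E_\eta p^4\le81(\mathbb E_\eta p^2)^2$ [19] gives $\mathbb Ep^4\le324(\mathbb Ep^2)^2$, and Hölder's inequality finishes the argument.

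**(T4)** The principal submatrices of $H\Lambda_mH^{\mathsf H}$ satisfy

$$\mathbb E\max_{|U|\le t}\|(H\Lambda_mH^{\mathsf H})_{UU}\|\le CL^2\sqrt{t/n}.$$

Indeed, for $v_1,\dots,v_n\in\mathbb C^n$ with $\|v_j\|_\infty\le1$, Lemma 3.6 of [14] gives

$$\mathbb E\max_{|U|\le t}\Big\|\sum_j\eta_j(v_jv_j^{\mathsf H})_{UU}\Big\|\le CL^2\sqrt t\,\max_{|U|\le t}\Big\|\sum_j(v_jv_j^{\mathsf H})_{UU}\Big\|^{1/2}.$$

Apply this to the columns of $\sqrt nH$. The contraction principle replaces signs by phases at the cost of a factor of two.

### S2. The Distance Measured by Binned Pixels

Let $P_i$ be the coordinate projection onto sensor pixel $i$, and set $Q_i=H^{\mathsf H}P_iH$. Then $\mathcal I_k(x)_i=\|Q_iM_kx\|^2$. The $Q_i$ are mutually orthogonal projections with sum $I$ and diagonal entries $1/d$. In particular,

$$\|g\|_\infty\le\|g\|/\sqrt d\qquad\text{for }g\text{ in the range of }Q_i. \tag{6}$$

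The pixels are translates of one another, so $w_{jl}=d|(Q_i)_{jl}|^2$ does not depend on $i$. The matrix $w$ is symmetric and circulant, has row sums one, and satisfies $w_{jl}\le w_{jj}=1/d$. Its eigenvalue at frequency $\xi\in(-N/2,N/2]^2$ is the normalized autocorrelation of a pixel,

$$\hat w(\xi)=(1-|\xi_1|/r)_+(1-|\xi_2|/r)_+\ge0.$$

With $\hat q$ denoting the unitary DFT of $q$, define

$$\mathcal E(q)^2=\sum_{j,l}w_{jl}|q_j-q_l|^2=2\sum_\xi(1-\hat w(\xi))|\hat q(\xi)|^2,\qquad \rho(q)=\mathcal E(q)+\big\||q|-1\big\|. \tag{7}$$

The function $\rho$ is $3$-Lipschitz and invariant under global phases. It will be applied to $q=z/x$.

**Lemma 1.** *Let $\|q\|_\infty\le1/a$, and suppose that the mean of $q$ is real and nonnegative. Write $h=q-1$ and $\rho=\rho(q)$. Then:*

*(a) $\|Dq\|\le C\rho$ and $\|h\|\le C\sigma^{1/4}\rho$.*

*(b) $h=h'+h''$, where $\|h'\|_\infty\le C\rho/\sqrt d$ and $\|h''\|\le C\rho$.*

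*(c) $\sum_{j\ne l}w_{jl}|\bar q_jq_l-1|^2\ge c\rho^2$.*

**Proof.** We have $1-\hat w(\xi)\ge\min(1,|\xi|_\infty/r)$. Up to a constant, this dominates the symbol $4\sin^2(\pi\xi_1/N)+4\sin^2(\pi\xi_2/N)$, which proves $\|Dq\|\le C\rho$.

Let $\mu$ be the mean of $q$. The same lower bound gives $\|q-\mu\|\le\sqrt r\rho$. Therefore

$$\sqrt n\,|\mu-1|\le\|q-\mu\|+\big\||q|-1\big\|\le2\sqrt r\rho,$$

which completes (a).

Let $h''$ be the part of $q$ with frequencies $|\xi|_\infty\ge r$, so that $\|h''\|\le\rho$. By Cauchy–Schwarz, $h'=h-h''$ satisfies

$$\|h'\|_\infty\le|\mu-1|+\frac{\rho}{\sqrt n}\Big(\sum_{0<|\xi|_\infty<r}\frac r{|\xi|_\infty}\Big)^{1/2}\le\frac{Cr\rho}{\sqrt n}=\frac{C\rho}{\sqrt d}.$$

This proves (b).

For (c), put $g=|q|^2-1$. The identity $|\bar q_jq_l-1|^2=|q_j-q_l|^2+g_jg_l$ gives

$$Y:=\sum_{j,l}w_{jl}|\bar q_jq_l-1|^2=\mathcal E(q)^2+g^{\mathsf T}wg,$$

and both terms on the right are nonnegative. Since $\mathcal E(g)\le2\mathcal E(q)/a$,

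$$\big\||q|-1\big\|^2\le\|g\|^2=g^{\mathsf T}wg+\tfrac12\mathcal E(g)^2\le2Y/a^2.$$

Thus $\rho^2\le CY$. The diagonal terms of $Y$ sum to $\|g\|^2/d\le Y/2$. ∎

### S3. Two Masks Cannot Focus the Same Wave

Let $t_0=\lfloor c_0d/L^4\rfloor$ with $c_0$ small, and put $\theta=\frac14\sqrt{t_0/d}$. Then $\theta$ has order $L^{-2}$. We say that a mask $M$ *spreads* a vector $f$ if

$$\sum_i\|Q_iMf\|\ge\theta\sqrt d\,\|f\|.$$

**Lemma 2.** *With probability at least $1-e^{-cL^4}$, every $f\in\mathbb C^n$ is spread by at least one of two random masks $M_1,M_2$.*

**Proof.** The product $M_1M_2^{\mathsf H}=\Lambda_m$ is again a random mask. Consider the maximum in (T4) with $t=2t_0\sigma$. Its mean is at most $1/4$ when $c_0$ is small. It is $\sqrt{t/n}$-Lipschitz in $m$, because $\|H^{\mathsf H}u\|_\infty\le\sqrt{t/n}$ for every $t$-sparse unit vector $u$. By (T1), it is at most $1/2$ with the stated probability. Assume this event.

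Let $\|f\|=1$. For $k=1,2$, let $U_k$ index the $t_0$ largest of the numbers $\alpha_{k,i}=\|Q_iM_kf\|$, and set $\Pi_k=\sum_{i\in U_k}M_k^{\mathsf H}Q_iM_k$. Then $\|\Pi_1\Pi_2\|\le1/2$. The decomposition

$$f=\Pi_1\Pi_2f+\Pi_1(I-\Pi_2)f+(I-\Pi_1)f$$

shows that $\|(I-\Pi_k)f\|\ge1/4$ for some $k$. For that $k$,

$$\frac1{16}\le\sum_{i\notin U_k}\alpha_{k,i}^2\le\frac1{t_0}\Big(\sum_i\alpha_{k,i}\Big)^2.\qquad∎$$

### S4. One Exposure and a Fixed Pair of Samples

Put $\tilde Q_i=Q_i-I/d$, which has zero diagonal. For fixed $x$ and $q$, define

$$G_i=\Lambda_x^{\mathsf H}(\Lambda_q^{\mathsf H}\tilde Q_i\Lambda_q-\tilde Q_i)\Lambda_x,\qquad Z(m)=\sum_i|m^{\mathsf H}G_im|.$$

Thus $Z$ is the $\ell_1$ norm of the difference between the images of $xq$ and $x$, after subtracting its mean.

**Lemma 3.** *Let $a\le|x_j|\le1$ for all $j$, let $\|q\|_\infty\le1/a$, and let $\rho=\rho(q)>0$. There is a vector $f$, depending only on $x$ and $q$, such that a random mask $M=\Lambda_m$ satisfies*

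$$\mathbb P\big(M\text{ spreads }f\text{ and }Z(m)\le c\theta\sqrt d\,\rho\big)\le e^{-c\theta^4d}.$$

**Proof.** Adjust the global phase of $q$ so that Lemma 1 applies. Let $J$ index the $d_0=\lfloor c_1\theta^2d\rfloor$ entries of $h''$ that are largest in modulus. By Lemma 1(b),

$$\|h1_J\|\le C\rho,\qquad\|h1_{J^c}\|_\infty\le C\rho/\sqrt{d_0}. \tag{8}$$

Take $f=xh1_J$. Whether $M$ spreads $f$ depends only on $m_J$. Fix any $m_J$ for which it does. All probabilities below refer to $m_{J^c}$.

*Step 1: the second moments are large.* Let $\nu_i^2=\mathbb E|m^{\mathsf H}G_im|^2$. Orthogonality of distinct monomials gives

$$\nu_i^2\ge\|(G_i)_{J^cJ}\,m_J\|^2+\|(G_i)_{J^cJ^c}\|_F^2 .$$

We claim that

$$\sum_i\nu_i\ge c\theta\sqrt d\,\rho. \tag{9}$$

We choose a small constant $c_2$ first, and then choose $c_1$ small in terms of it.

Suppose that $\|h1_J\|\le c_2\rho$. Lemma 1(b) and $w_{jl}\le1/d$ give $\sum_lw_{jl}|h_l|^2\le C\rho^2/d$ for every $j$. Since $\bar q_jq_l-1=\bar h_jq_l+h_l$,

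$$\sum_{j\in J}\sum_lw_{jl}|\bar q_jq_l-1|^2\le C(c_2^2+d_0/d)\rho^2.$$

By symmetry, the same bound holds for the terms with $l\in J$. Lemma 1(c) now yields, for each $i$,

$$\|(G_i)_{J^cJ^c}\|_F^2\ge\frac{a^4}d\sum_{j\ne l,\ j,l\notin J}w_{jl}|\bar q_jq_l-1|^2\ge\frac{c\rho^2}d .$$

This implies (9).

Suppose instead that $\|h1_J\|>c_2\rho$. Since $h$ is bounded, $\rho\le C\sqrt{d_0}$. The vector $(G_i)_{J^cJ}m_J$ is the restriction to $J^c$ of

$$\bar x\,\big[\bar q\,(Q_iMf)+\bar h\,(Q_iM(x1_J))\big].$$

For $g$ in the range of $Q_i$, Equation (6) and Lemma 1(b) give $\|\bar hg\|\le C\rho\|g\|/\sqrt d$ and $\|1_Jg\|\le\sqrt{d_0/d}\,\|g\|$. Hence, for small $c_1$,

$$\|1_{J^c}\bar qg\|\ge\|g\|-\|1_Jg\|-\|\bar hg\|\ge\|g\|/2 .$$

Also, $\sum_i\|Q_iM(x1_J)\|\le\sqrt{dd_0}$ by Cauchy–Schwarz. Since $M$ spreads $f$ and $\|f\|\ge ac_2\rho$,

$$\sum_i\nu_i\ge a\big(\tfrac12ac_2\theta\sqrt d\,\rho-C\rho\sqrt{d_0}\big).$$

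For small $c_1$ this again gives (9). The constants $c_1,c_2$ are now fixed.

*Step 2: $Z$ is large with constant probability.* By (T3), $\mathbb EZ\ge\frac1{18}\sum_i\nu_i$. Minkowski's inequality gives $(\mathbb EZ^2)^{1/2}\le\sum_i\nu_i$. The Paley–Zygmund inequality and (9) therefore imply

$$\mathbb P(Z\ge c_3\theta\sqrt d\,\rho)\ge c_4. \tag{10}$$

*Step 3: amplification.* For $\eta\in\{\pm1\}^d$, let $G_\eta=\sum_i\eta_iG_i$ and $T=\sum_i\eta_i\tilde Q_i$. Then $Z(m)=\max_\eta m^{\mathsf H}G_\eta m$ and $\|T\|\le2$. We have two expressions for the middle factor of $G_\eta$:

$$\Lambda_q^{\mathsf H}T\Lambda_q-T=\Lambda_q^{\mathsf H}T\Lambda_h+\Lambda_h^{\mathsf H}T=\Lambda_q^{\mathsf H}[T,\Lambda_q]+\Lambda_{|q|^2-1}T.$$

The first, together with (8), gives

$$\|(G_\eta)_{J^cJ^c}\|\le\frac{C\rho}{\theta\sqrt d},\qquad\|(G_\eta)_{J^cJ}\,m_J\|\le C\rho. \tag{11}$$

The second gives $\|G_\eta\|_F\le C\rho$, because

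$$\|[T,\Lambda_q]\|_F^2=\sum_{i,i'}(\eta_i-\eta_{i'})^2\|Q_i\Lambda_qQ_{i'}\|_F^2\le2\sum_i\|[Q_i,\Lambda_q]\|_F^2=2\mathcal E(q)^2.$$

Consequently, $\|(G_\eta)_{J^cJ^c}m_{J^c}\|$ has mean at most $C\rho$, and (11) bounds its Lipschitz constant. By (T1) and a union bound over the $2^d$ sign vectors,

$$\max_\eta\|(G_\eta m)_{J^c}\|\le C\rho/\theta \tag{12}$$

with probability at least $1-e^{-d}$.

Let $\mathcal G$ be the set on which the events in (10) and (12) both hold, so that $\mathbb P(\mathcal G)\ge c_4/2$. Suppose that $m'\in\mathcal G$ and $\|m-m'\|\le t$, with $m_J=m'_J$. Expanding the quadratic form that attains $Z(m')$ gives

$$Z(m)\ge c_3\theta\sqrt d\,\rho-\frac{Ct\rho}\theta-\frac{Ct^2\rho}{\theta\sqrt d}.$$

For $t=c_5\theta^2\sqrt d$ with $c_5$ small, the right side exceeds $\frac12c_3\theta\sqrt d\,\rho$. The set where $Z$ is at most this value thus has distance at least $t$ from $\mathcal G$. By (T1), its probability is at most $Ce^{-c\theta^4d}$. The prefactor can be absorbed because $\theta^4d$ is large. Integrating over $m_J$ proves the lemma. ∎

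### S5. Uniform Estimates

For a Hermitian matrix $W$, define the seminorm

$$\mathcal N(W)=\frac1{K\sqrt d}\sum_{k,i}\big|\mathrm{tr}(\tilde Q_iM_kWM_k^{\mathsf H})\big|.$$

Since $\|\tilde Q_i\|_F\le\sqrt\sigma$, we always have $\mathcal N(W)\le\sqrt n\|W\|_F$. For $W(x,q)=(xq)(xq)^{\mathsf H}-xx^{\mathsf H}$, the seminorm equals $\sum_kZ(m_k)/(K\sqrt d)$.

Let $\mathcal H_\kappa$ be the set of vectors that are a constant plus a combination of at most $\kappa$ orthonormal Haar wavelets. Both $\mathcal H_\kappa$ and, for $s\le\kappa$, the class $\mathcal X_s$ lie in unions of at most $(2n+1)^\kappa$ subspaces of dimension at most $\kappa+1$.

The usual volume argument gives the following *net bound*. Suppose a family of matrices depends in an $n^C$-Lipschitz way on a bounded number of parameters from $\mathcal X_s$, $\mathcal H_\kappa$ and $\mathbb R$, each of norm at most $n^C$. Then the family contains an $n^{-2}$-net, in Frobenius norm, with at most $e^{C\kappa L}$ elements.

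Set $\kappa_0=\lfloor c_6Kd/L^9\rfloor$ with $c_6$ small, and $\kappa_p=2^p\kappa_0$. By (3), $\kappa_0\ge\max(s,2)$.

**Lemma 4.** *Under (3), the following hold with probability at least $1-1/n$, for all $x\in\mathcal X_s$.*

*(a) If $q\in\mathcal H_{\kappa_0}$ and $\|q\|_\infty\le1/a$, then $\mathcal N(W(x,q))\ge c\theta\rho(q)$.*

*(b) If $p\ge0$ and $u,v\in\mathcal H_{\kappa_{p+1}}$ satisfy $\|u\|_\infty\le2/a$, $\|v\|\le1$ and $\|v\|_\infty\le3/\sqrt{\kappa_p}$, then*

$$\mathcal N\big((xu)(xv)^{\mathsf H}+(xv)(xu)^{\mathsf H}\big)\le C\,\frac{Kd+\kappa_pL}{\sqrt{Kd\,\kappa_p}}.$$

**Proof.** (a) We may assume that $\rho=\rho(q)>0$ and that $q$ has nonnegative mean. Put $v=(q-1)/\rho\in\mathcal H_{\kappa_0}$. Then $\|v\|\le C\sigma^{1/4}$ by Lemma 1(a), and $\rho\le C\sqrt n$. Since

$$W(x,q)/\rho=(xv)x^{\mathsf H}+x(xv)^{\mathsf H}+\rho\,(xv)(xv)^{\mathsf H},$$

the net bound applies to these normalized matrices.

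For each net element, fix a pair $(x,q)$ that produces it. Call exposure $k$ *bad* if the event in Lemma 3 occurs for $M_k$. By independence, at least $K/6$ exposures are bad with probability at most $2^Ke^{-c\theta^4dK/6}$. The net has at most $e^{Cc_6Kd/L^8}$ elements. For small $c_6$, every net element therefore has fewer than $K/6$ bad exposures, except with probability $e^{-cKd/L^8}$.

Now apply Lemma 2 to $\lfloor K/2\rfloor\ge K/3$ disjoint pairs of masks. Except with probability $Ke^{-cL^4}$, every vector is spread by at least $K/3$ masks. Each net element then has at least $K/6$ exposures with $Z(m_k)>c\theta\sqrt d\,\rho$. This proves (a) on the net. The approximation error $n^{-3/2}$ is negligible compared with $\theta$.

(b) The left side, multiplied by $K\sqrt d$, is the maximum of $2^{Kd}$ Hermitian forms in $(m_1,\dots,m_K)$. Each form is block diagonal, with blocks

$$\Lambda_{xv}^{\mathsf H}T_k\Lambda_{xu}+\Lambda_{xu}^{\mathsf H}T_k\Lambda_{xv},$$

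where $T_k$ is a signed sum of the $\tilde Q_i$. Its trace is zero, its Frobenius norm is at most $C\sqrt K$, and its operator norm is at most $C/\sqrt{\kappa_p}$.

Apply (T2) with $t=C(Kd+\kappa_pL)$, and take a union bound over the signs and a net. Except with probability $n^{-\kappa_p}$, the seminorm is at most

$$C\Big(\sqrt{\frac t{Kd}}+\frac t{K\sqrt{d\kappa_p}}\Big)+n^{-3/2}\le\frac{Ct}{\sqrt{Kd\,\kappa_p}}.$$

The total failure probability is at most $e^{-cKd/L^8}+Ke^{-cL^4}+\sum_pn^{-\kappa_p}\le1/n$. ∎

### S6. Proof of Theorem 1

Work on the event of Lemma 4. Let $q=z/x$, so that $\|q\|_\infty\le1/a$, and write $\rho=\rho(q)$.

*Step 1: from sparse Haar expansions to all $q$.* We show that

$$\rho\le CL^2\mathcal N(W(x,q))+\frac{CL^{12}}{\sqrt{Kd}}\|Dq\|_1. \tag{13}$$

Put $\tau=3(\log_2N)\|Dq\|_1$. If $\tau=0$, then (13) follows from Lemma 4(a), so assume $\tau>0$.

For a dyadic square $R$ of side $\ell\ge2$, let $V(R)$ be the sum of $|q_j-q_l|$ over adjacent pairs inside $R$. Each of the three Haar coefficients on $R$ is $1/\ell$ times a signed sum of differences of $q$ at distance $\ell/2$ along one axis. Expanding these into adjacent differences uses each pair at most $\ell/2$ times. Hence each coefficient has modulus at most $V(R)/2$. Since $\sum_RV(R)\le\tau/3$, the moduli of all wavelet coefficients sum to at most $\tau/2$.

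Let $p^*$ be the least $p\ge0$ with $\kappa_p\ge n$, and set $q^{(p^*)}=q$. For $p<p^*$, let $q^{(p)}$ retain the mean of $q$ and the wavelet terms on squares with $V(R)>\tau/\kappa_p$. Then $q^{(p)}\in\mathcal H_{\kappa_p}$. The parent of a retained square is retained, so $q^{(p)}$ is obtained by averaging $q$ over a partition. In particular, $\|q^{(p)}\|_\infty\le1/a$.

Every omitted coefficient has modulus at most $\tau/(2\kappa_p)$, and wavelets on a square of side $\ell$ have modulus $1/\ell$ there. Any sum $v$ of omitted terms therefore satisfies

$$\|v\|\le\frac\tau{2\sqrt{\kappa_p}},\qquad\|v\|_\infty\le\frac{3\tau}{2\kappa_p}. \tag{14}$$

Take $u=q^{(p+1)}+q^{(p)}$ and $v=q^{(p+1)}-q^{(p)}$. The retained sets are nested, so $u,v\in\mathcal H_{\kappa_{p+1}}$. Moreover,

$$W(x,q^{(p+1)})-W(x,q^{(p)})=\tfrac12\big[(xu)(xv)^{\mathsf H}+(xv)(xu)^{\mathsf H}\big].$$

By (14) and Lemma 4(b), applied after rescaling $v$, the seminorm of this matrix is at most

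$$\frac{C\tau}{\sqrt{Kd}}\Big(\frac{Kd}{\kappa_p}+L\Big)\le\frac{C\tau}{\sqrt{Kd}}(2^{-p}L^9+L).$$

Summing over $p<p^*\le CL$ and using Lemma 4(a) gives

$$\mathcal N(W(x,q))\ge c\theta\rho(q^{(0)})-CL^9\tau/\sqrt{Kd}.$$

Finally, (14) gives $\rho(q^{(0)})\ge\rho-3\tau/(2\sqrt{\kappa_0})$. Since $\tau\le CL\|Dq\|_1$ and $\theta\ge cL^{-2}$, Equation (13) follows.

*Step 2: comparing total variations.* For adjacent $j,l$,

$$z_j-z_l=(x_j-x_l)q_j+x_l(q_j-q_l).$$

If $x_j=x_l$, the modulus is at least $a|q_j-q_l|$. On each of the at most $s$ other pairs, it is at least $|x_j-x_l|-2\big||q_j|-1\big|-|q_j-q_l|$. Summing, and using Cauchy–Schwarz and Lemma 1(a), we obtain

$$\|Dz\|_1-\|Dx\|_1\ge a\|Dq\|_1-C_1\sqrt s\,\rho. \tag{15}$$

When $C_0$ is large, (3) and (13) imply

$$(C_1+1)\sqrt s\,\rho\le CL^2\sqrt s\,\mathcal N(W(x,q))+a\|Dq\|_1.$$

Combining this with (15) yields

$$\rho\le CL^2\mathcal N(W(x,q))+(\|Dz\|_1-\|Dx\|_1)/\sqrt s. \tag{16}$$

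*Step 3: passing to amplitudes.* Let $\Delta_k=\mathcal I_k(z)-\mathcal I_k(x)$. The traces defining $\mathcal N(W(x,q))$ are the entries of $\Delta_k$ minus their mean. Subtracting the mean at most doubles the $\ell_1$ norm. Also,

$$\|\Delta_k\|_1\le(\|z\|+\|x\|)\,\big\|\sqrt{\mathcal I_k(z)}-\sqrt{\mathcal I_k(x)}\big\|.$$

Since $\|z\|,\|x\|\le\sqrt n$, we get $\mathcal N(W(x,q))\le4\sqrt\sigma\,\delta(z,x)$. Lemma 1(a) gives $\mathrm{dist}(z,x)\le C\sigma^{1/4}\rho$. Thus (16) implies (4), and setting $\delta=0$ proves (i).

For (ii), write $\delta=\delta(\hat x,x)$. The triangle inequality gives $F(\hat x)\ge\frac12(\delta-\sqrt{2F(x)})^2$. Comparing the objective at $\hat x$ and at $x$, we find

$$\lambda(\|D\hat x\|_1-\|Dx\|_1)\le\varepsilon\delta-\delta^2/2.$$

Insert this into (4) and maximize over $\delta$. The right side of (4) is then at most $(\varepsilon+CL^2\sqrt{\sigma s}\,\lambda)^2/(2\lambda\sqrt s)$, which gives (5). ∎

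### S7. Proofs of the Lower Bounds

Write $u_0=(1+a)/2$ and $\beta=(1-a)/4$. Every complex number within $2\beta$ of $u_0$ has modulus in $[a,1]$.

**Proof of Theorem 2.** Choose a power of two $b$ with $n^{1/6}/2<b\le n^{1/6}$. The subgroup $\Gamma=b\,\mathbb Z_N^2$ has $b^2$ cosets $\Gamma_\alpha$, and $n^{2/3}\le|\Gamma|<4n^{2/3}$. Put $\gamma_\alpha=\sum_{j\in\Gamma_\alpha}m_j$.

Multiplying $m$ by a character of $\mathbb Z_N^2$ only translates the unbinned pattern. The average of $\sum_\alpha|\gamma_\alpha|^2$ over all such multiplications is $n$. We may therefore assume that $\sum_\alpha|\gamma_\alpha|^2\le n$. It follows that $|\gamma_\alpha|\le\sqrt n$ and $\sum_\alpha|\gamma_\alpha|\le b\sqrt n\le n^{2/3}$.

Choose $n_\alpha=\lceil|\gamma_\alpha|/\beta\rceil$ points in $\Gamma_\alpha$, which is possible for large $n$. Define

$$u_j=u_0(1-\gamma_\alpha\bar m_j/n_\alpha)$$

at these points, and $u_j=u_0$ elsewhere. Then $|u_j-u_0|\le\beta$, and $Mu$ sums to zero on every coset. Hence $HMu$ vanishes on the annihilator $\Gamma^\perp$.

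Let $v=\beta\bar m1_\Gamma$. Then $Mv=\beta1_\Gamma$, so $HMv$ is supported on $\Gamma^\perp$. The two fields have disjoint supports, and $x^\pm=u\pm v$ satisfy $|HMx^+|=|HMx^-|$.

Both samples are entrywise within $2\beta$ of $u_0$. They differ from $u_0$ at no more than

$$|\Gamma|+b^2+n^{2/3}/\beta\le9n^{2/3}/(1-a)$$

points. Each point accounts for at most four jumps, so $x^\pm\in\mathcal X_s$. Finally, $u\perp v$ and $\|u\|\ge\|v\|$, so $\mathrm{dist}(x^+,x^-)=2\|v\|\ge2\beta n^{1/3}$. ∎

**Proof of Theorem 3.** Let $u$ be the constant vector $u_0$, and let $U$ be a proper subset of the grid. On vectors supported in $U$, the map

$$v\mapsto\big(\mathcal I_k(u+v)-\mathcal I_k(u-v)\big)_{k\le K}\in\mathbb R^{Kd}$$

is real-linear. If $Kd<2|U|$, its kernel contains some $v\ne0$ with $\|v\|_\infty\le\beta$. The samples $u\pm v$ have equal data and at most $4|U|$ jumps each. They are distinct, and both equal $u_0$ outside $U$, so no global phase relates them.

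Taking $|U|=\lfloor s/4\rfloor$ gives the first claim. Taking $|U|=n-1$ gives $K\ge2\sigma-2/d$, and hence $K\ge2\sigma$ because $d\ge4$. ∎

**Proof of Theorem 4.** Let $x\equiv1$, and let $z$ equal $1$ on the left half of the grid and $-1$ on the right half. Both lie in $\mathcal X_{2N}$. They are orthogonal, so their distance is $\sqrt{2n}$.

The transform $\hat z$ is supported on the frequencies $(\xi_1,0)$ with $\xi_1\ne0$, where $|\hat z|\le N/|\xi_1|$. By (7), $\mathcal E(z)^2\le Cn(\log\sigma)/\sqrt\sigma$. Since $z_j=\pm1$, orthogonality of the monomials $\bar m_jm_l$ gives

$$\mathbb E\|\mathcal I_k(z)-\mathcal I_k(x)\|^2=\sum_{j\ne l}w_{jl}(z_jz_l-1)^2=\mathcal E(z)^2.$$

Apply (T2) to each $Q_i$, which has trace $\sigma$ and Frobenius norm $\sqrt\sigma$. All entries of all the $\mathcal I_k(x)$ are then at least $\sigma/2$, except with probability $2Kde^{-c\sigma}\le0.05$. On that event,

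$$\delta(z,x)^2\le\frac2{K\sigma}\sum_k\|\mathcal I_k(z)-\mathcal I_k(x)\|^2.$$

By Markov's inequality, the right side is at most $40\,\mathcal E(z)^2/\sigma$ with probability at least $0.95$. This proves the claim. ∎
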